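# Jackknife Inference for Sparse Networks: Sharp Degree Thresholds for $K_4$-free Motifs That Contain a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one network drawn from an arbitrary bounded graphon with known sparsity parameter. For every $K_4$-free motif containing a triangle, we find the degree at which $\sqrt n$-consistent estimation of its density becomes possible. The threshold is $n^{1/3+o(1)}$ if no two triangles of the motif share an edge, and $n^{2/5+o(1)}$ otherwise. Above it, the leave-node-out jackknife of our estimator is consistent, even when the network contains no copy of the motif. The estimator is not claimed to run in polynomial time.

## 1 Minimax Rate of Estimation on Motif Densities

**Theorem 1.1.** *Let $G_n$ have i.i.d. uniform latent positions $\xi_1,\dots,\xi_n$ and conditionally independent edges with probabilities $\rho_nw(\xi_i,\xi_j)$. Here $w:[0,1]^2\to[0,1]$ is symmetric and measurable, $\rho_n\le1$ is known, and $d=n\rho_n=n^{\alpha+o(1)}$ with $0<\alpha\le1$. For a fixed graph $H$ with $v$ vertices, none isolated, put*

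$$t(H,w)=E\prod_{ij\in E(H)}w(\xi_i,\xi_j),\qquad R_n(H)^2=\inf_T\sup_wE\big(T(G_n)-t(H,w)\big)^2 .$$

*Call two triangles with a common edge a diamond, and let*

$$\beta(\alpha)=\begin{cases}\alpha,&\alpha\le1/3,\\ (5\alpha-1)/2,&1/3\le\alpha\le2/5,\\ 1/2,&\alpha\ge2/5.\end{cases}$$

*(a) If $H$ contains no diamond, then $R_n(H)\asymp n^{-1/2}$ for $\alpha>1/3$. If $H$ contains a triangle, then $\sqrt nR_n(H)\to\infty$ for $\alpha<1/3$.*

*(b) If $H$ contains a diamond but no $K_4$, then $R_n(H)=n^{-\beta(\alpha)+o(1)}$ for every $\alpha$, and $R_n(H)\asymp n^{-1/2}$ for $\alpha>2/5$.*

*(c) If $H$ contains $K_4$, then $R_n(H)\ge n^{-\beta(\alpha)-o(1)}$. This exponent is attained for $\alpha\le1/3$ and for $\alpha\ge1/2$.*

Inference on $t(H,w)$ has rested on counting copies of $H$. Bickel, Chen and Levina (2011) and Chatterjee et al. (2025) prove central limit theorems for counts. Lin's note and Lin, Lunde and Sarkar (2020) study the jackknife for counts of cycles, stars and other acyclic graphs.

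For a motif with $e$ edges, the variance of the normalized count contains a term of order $n^{-v}\rho_n^{-e}$. Root-$n$ accuracy by counting therefore needs $\alpha\ge1-(v-1)/e$, which tends to $1$ along the graphs $K_{s,s,s}$. Plugging in a cut-norm estimate gives the error bound $d^{-1/2}$, and the cut-norm rate cannot be improved (Klopp and Verzelen, 2019).

By Theorem 1.1 the threshold for $K_{s,s,s}$ is $2/5$ for every $s\ge2$. Already for $s=2$, the network has no copy of the motif, with high probability, when $\alpha<1/2$. We do not determine the threshold for triangle-free motifs. Nor do we determine it for motifs containing $K_4$, where it lies in $[2/5,1/2]$.

Throughout, $a\lesssim b$ means $a\le n^{o(1)}b$, uniformly in all matrices, sets and scale parameters. Constants $c,C$ may depend on $H$, and $n$ is large.

**Proof 1.1.**

The lower bounds are Theorem 2.1. For the upper bounds, draw a dense graph $\Gamma$ with edge probabilities $w(\xi_i,\xi_j)$ and keep each edge with probability $\rho_n$. The result has the law of $G_n$.

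Let $t(H,\Gamma)$ be the fraction of injective maps $V(H)\to[n]$ that send edges to edges of $\Gamma$. It has mean $t(H,w)$ and variance $O(1/n)$. Hence $R_n(H)\le r_n+Cn^{-1/2}$, where $r_n$ is bounded in Theorem 4.1. For (b), note that $d^{-5/4}\lesssim(n/d^5)^{1/2}$ when $\alpha\le2/5$. ∎

## 2 Lower Bounds on Motifs with a Cycle or a Diamond

**Theorem 2.1.** *In the setting of Theorem 1.1, $R_n(H)\ge cn^{-1/2}$. If $H$ contains a $k$-cycle, then $R_n(H)\ge cd^{-k/2}$. If $H$ contains a diamond, then*

$$R_n(H)\ge\frac{c}{\log^5n}\min\Big\{\frac1d,\sqrt{\frac n{d^5}}\Big\}.\tag{1}$$

In particular the condition $n\rho_n\to\infty$, under which Lin's note treats $k$-cycles, does not give uniform root-$n$ accuracy for any estimator.

**Proof 2.1.**

We use Le Cam's two-point bound. If two graphons give laws within total variation $1/2$, then $R_n(H)$ is at least a constant times the gap between their $H$-densities. The graphons $\mathbf 1\{x,y\le p\}$ with $p=1/2$ and $p=1/2+c/\sqrt n$ give the first claim.

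For cycles we follow the second moment argument of Mossel, Neeman and Sly (2015). Compare $w=1/2$ with $(1+\lambda s(x)s(y))/2$, where $s$ is a uniform sign and $\lambda^2=1/(2d)$. The gap is at least $c\lambda^k$. With independent signs $u_i$, the likelihood ratio has second moment at most

$$E\exp\Big(\rho_n\lambda^2\big(\textstyle\sum u_i\big)^2/2\Big)\le(1-d\lambda^2)^{-1/2}=\sqrt2 ,$$

so the total variation is below $1/2$.

*Construction for (1).* Let $D=\lceil C_0\max\{d,\sqrt{d^5/n}\}\rceil$ with $C_0$ large, and let $\kappa=1/(10^4\log n)$. Give each node a uniform class in $\{0,1,2\}$ and an independent uniform vector in $\{\pm1\}^D$. For a pair with vectors $x,x'$ put

$$\sigma_j=x_jx'_j,\qquad S=D^{-1/2}\sum_j\sigma_j,\qquad Q=S^2-1=D^{-1}\sum_{j\ne l}\sigma_j\sigma_l .$$

Call a pair *special* if its classes are $1$ and $2$. For $\theta\in\{0,1\}$, let $\Delta_\theta$ equal $\kappa S$ if exactly one class is $0$, equal $\theta\kappa Q$ on special pairs, and vanish otherwise. Clip $\Delta_\theta$ to $[-1/2,1/2]$ and set $w_\theta=(1+\Delta_\theta)/2$. By Hoeffding's inequality, a given pair is clipped with probability at most $2n^{-50}$.

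Expand $t(H,w_\theta)$ over edge subsets of $H$. The moments of $S$ are bounded, so clipping changes each term by $O(n^{-20})$. Without clipping, each term is a polynomial in $\theta$ with nonnegative coefficients.

Keep only one diamond, with its common edge special and its other two vertices in class $0$. Averaging out either of those two vertices gives $\kappa^2S/\sqrt D$, where $S$ belongs to the common edge. Since $E[QS^2]=2-2/D$, the gap is at least $c\kappa^5/D$. It remains to show that the Kullback–Leibler divergence tends to zero.

*Reduction to one pair.* Reveal the classes. The nonspecial edges have the same joint law under both hypotheses. Under $\theta=0$ the special edges are independent Bernoulli$(\rho_n/2)$ variables, independent of the rest.

Write $A_{-e}$ for all edge indicators other than $e$, and take expectations under $\theta=1$. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality give

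$$\mathrm{KL}(P_1\|P_0)\le\rho_n\sum_{e\text{ special}}E\big(E[\Delta_1(e)\mid A_{-e}]\big)^2\le2nd\kappa^2D^2\max_eE\big(E[\sigma_1(e)\sigma_2(e)\mid A_{-e}]\big)^2+o(1).\tag{2}$$

The second inequality uses symmetry between the coordinates.

Fix a special pair $e$. Extra information only increases the last expectation, so reveal coordinates $3,\dots,D$ of every node. Outside an event of probability $n^{-40}$, their contribution to $S$ is at most $10\sqrt{\log n}$ in absolute value on every pair. Then no clipping occurs, and on each pair

$$\Delta_1=b+b_1\chi_1+b_2\chi_2+b_3\chi_3,\qquad(\chi_1,\chi_2,\chi_3)=(\sigma_1,\sigma_2,\sigma_1\sigma_2).$$

Here $|b|\le1/4$, $|b_1|,|b_2|\le D^{-1/2}$ and $|b_3|\le1/D$, and $b_3=0$ unless the pair is special. We may generate each edge by choosing a uniform colour $i\in\{1,2,3\}$ and using the probability $\rho_n(1+b+3b_i\chi_i)/2$. Reveal the colours too.

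*Percolation.* We use the erasure comparison of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Let $A$ be the indicator of a pair of colour $i$. For any prior on $\chi_i$,

$$\mathrm{Var}\,E[\chi_i\mid A]=\frac{\mathrm{cov}(\chi_i,A)^2}{\mathrm{Var}A}\le C\rho_nb_i^2\,\mathrm{Var}\chi_i .$$

Given the other observations and $\chi_i$, the conditional mean of the target $\sigma_1(e)\sigma_2(e)$ is affine in $\chi_i$. So the last expectation in (2) does not decrease if we discard $A$ and instead reveal $\chi_i$ with probability $C\rho_nb_i^2$. Do this for each pair other than $e$ in turn, and call the revealed pairs open.

Pairs are open independently, with probability at most $\mu/n$, where $\mu=Cd/D\le1/2$. They are open with colour $3$ with probability at most $\mu'/n$, where $\mu'=Cd/D^2\le\mu^2$.

The target now has conditional mean zero unless it is a product of revealed variables. By parity in each coordinate, this requires two open paths between the ends of $e$: a path $P$ with colours in $\{1,3\}$ and a path $P'$ with colours in $\{2,3\}$. Both have length at least $2$. There are three cases.

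- The paths are edge-disjoint. This has probability at most $(\sum_{\ell\ge2}\mu^\ell/n)^2\le C\mu^4/n^2$.
- The paths coincide. All their pairs are then special, so the length is odd and at least $3$. This has probability at most $C\mu'^3/n$.
- The paths differ but share an edge. Then $P$ has an edge of colour $3$, and a segment of $P'$ edge-disjoint from $P$ joins two vertices of $P$. This has probability at most $\sum_{\ell\ge2}(\ell\mu'\mu^{\ell-1}/n)(\ell+1)^2\sum_{j\ge1}\mu^j/n\le C\mu^4/n^2$.

Thus (2) is at most $C\kappa^2\{d^5/(nD^2)+d^4/D^4\}+o(1)$, which tends to zero. ∎

## 3 Size of Matching and 5-cycle Counts in Regular Matrices

Write $E_a$ for the average over $a\in[n]$. For $n\times n$ matrices put $\langle X,Y\rangle=E_{a,b}X(a,b)Y(a,b)$, with norm $\|X\|$. The entrywise norms $\|X\|_p$, matrix products and the operator norm are also normalized by averages.

Let $\mathcal T_m$ be the set of rational matrices whose prefix Kolmogorov complexity, given $n$, is at most $nm$ bits. We use only two facts.

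- $|\mathcal T_m|\le2^{nm}$.
- A matrix computed by a fixed algorithm from members of $\mathcal T_{m_1},\dots,\mathcal T_{m_j}$ and $s$ further bits lies in $\mathcal T_{C(1+m_1+\dots+m_j+s/n)}$.

Real numbers are stored to accuracy $n^{-10}$, with $O(\log n)$ bits each. The resulting errors are $O(n^{-5})$, and are not displayed in intermediate steps.

Fix $\varepsilon\ge n^{-1/2}$. Call $X$ *regular* if its entries lie in $[-1,1]$ and

$$|\langle X,U\rangle|\le\varepsilon\sqrt m\,\|U\|\qquad\text{for all }m\ge1\text{ and }U\in\mathcal T_m.\tag{3}$$

Rank-one tests show that then $\|X\|_{op}\lesssim\varepsilon$. Regularity against all tests of low complexity appears in Trevisan, Tulsiani and Vadhan (2009).

**Theorem 3.1.** *On a fixed finite vertex set, let*

$$\Lambda=E_x\prod_if_i(x_i)\prod_{i<j}M_{ij}(x_i,x_j),\qquad|f_i|,|M_{ij}|\le1,$$

*and let $F$ be the graph of pairs $ij$ for which $M_{ij}$ is regular.*

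*(a) If $F$ has two disjoint edges, then $|\Lambda|\lesssim\varepsilon^2$.*

*(b) If $F$ has three disjoint edges, then $|\Lambda|\lesssim\varepsilon^3$.*

*(c) If $F$ has a 5-cycle, then $|\Lambda|\lesssim\varepsilon^{5/2}$.*

**Proof 3.1.**

By fixing the other coordinates, we may assume that there are exactly four, six and five vertices in (a), (b) and (c) respectively. Let $\mathcal B(m)$ be the set of regular $X$ with $\|X\|\le\varepsilon\sqrt m$. For $m\ge n$ it contains every regular matrix.

*Step 1: replacing a matrix by one of small norm.* We claim that for regular $X$, and $U\in\mathcal T_m$ with entries in $[-1,1]$,

$$|\langle X,U\rangle|\lesssim\max_{X'\in\mathcal B(m)}\langle X',U\rangle+n^{-4}.\tag{4}$$

We may assume $m<n$. We argue by duality, in the manner of Gowers (2010). Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the atoms $\pm V/(\sqrt l\|V\|)$, where $l\le n$ and $0\neq V\in\mathcal T_l$.

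The set $\mathcal B(m)$ is an intersection of three norm balls. The maximum in (4) therefore equals

$$\min_{U=y+q+r}\big(\|y\|_1+\varepsilon\|q\|_*+\varepsilon\sqrt m\|r\|\big).\tag{5}$$

For given $q$ and $\|r\|$, clipping minimizes $\|U-q-r\|_1$. So we can take a minimizer in which $r$ is $U-q$ clipped to some interval $[-\tau,\tau]$. Since $X$ is regular, $|\langle X,y+q\rangle|\le\|y\|_1+\varepsilon\|q\|_*$. It remains to bound $\langle X,r\rangle$.

We approximate $q$ by Maurey's sampling (Pisier, 1981). Given $k\ge m$, group the atoms of $q/\|q\|_*$ by the dyadic size of $l$. Drop the groups with $l>k$, whose atoms have norm at most $k^{-1/2}$. Replace each other group by an average of $\lceil k/l\rceil$ sampled atoms, at an error of at most $k^{-1/2}$.

Clipping is a contraction, so we obtain $r_k\in\mathcal T_{Ck\log n}$ with $\|r-r_k\|\lesssim\|q\|_*/\sqrt k$. Apply (3) to $r_m$ and to the differences $r_{2k}-r_k$, doubling $k$ until it exceeds $n$. Bound the last remainder by Cauchy–Schwarz. This gives

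$$|\langle X,r\rangle|\lesssim\varepsilon\sqrt m\|r\|+\varepsilon\|q\|_*,$$

and (4) follows from (5).

*Step 2: sampling a gradient.* Single out one matrix $X$ in $\Lambda$, and write $\Lambda=\langle X,G\rangle$. Here $G(a,b)=E_z\Phi(a,b,z)$, where $z$ lists the coordinates outside the pair carrying $X$. For a nonempty set $J$ of these coordinates put

$$u_J^2=E_{a,b,z_J}\big(E[\Phi\mid a,b,z_J]\big)^2.$$

Jensen's inequality gives $\|G\|\le u_J\le u_{J'}$ for $J\subset J'$.

Sample $m$ independent values of each coordinate of $z$, and let $U$ be the average of $\Phi$ over all combinations of them. Then $U$ is determined by $O(nm+m^2)$ matrix entries. By the Hoeffding decomposition, for $m\le n$ some sample gives

$$U\in\mathcal T_{Cm\log n},\qquad\|G-U\|^2\le\sum_{J\ne\emptyset}m^{-|J|}u_J^2.\tag{6}$$

Suppose that the weight $f_i$ of a coordinate of $z$ vanishes off a set $B$. We may then draw that coordinate from $B$ and multiply $\Phi$ by $|B|/n$, and (6) still holds.

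*Step 3: a criterion.* Regard $k$ of the regular matrices in $\Lambda$ as variables, and let $\eta\ge1/n$. Suppose that for every $m$, whenever all variables lie in $\mathcal B(m)$, the gradient in each variable satisfies

$$u_J\lesssim\eta\,m^{(|J|-1)/2}\qquad\text{for all }J\neq\emptyset.\tag{7}$$

We claim that then $|\Lambda|\lesssim\varepsilon\eta$.

Let $a(m)$ be the maximum of $|\Lambda|$ over $\mathcal B(m)^k$. Cauchy–Schwarz gives $a(1)\lesssim\varepsilon\eta$.

Fix $\delta>0$ and $K=\lceil n^\delta\rceil$. Let $m\le n$, and take variables $X_1,\dots,X_k\in\mathcal B(Km)$. Since $|J|\le4$, (6) and (7) give $U\in\mathcal T_{Cm\log n}$ whose distance from the gradient in $X_1$ is $\lesssim K^{3/2}\eta/\sqrt m$. Apply (4) and rescale the maximizer by a logarithmic factor. We get $X_1'\in\mathcal B(m)$ with

$$|\Lambda(X_1,X_2,\dots)|\lesssim\langle X_1',U\rangle+K^2\varepsilon\eta\lesssim|\Lambda(X_1',X_2,\dots)|+K^2\varepsilon\eta .$$

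Repeating this for each variable gives $a(Km)\lesssim a(m)+K^2\varepsilon\eta$. After at most $\lceil1/\delta\rceil$ iterations, $a(n)\lesssim K^2\varepsilon\eta$. The claim follows because $\delta$ is arbitrary.

*Step 4: two disjoint edges.* Put the variables $X$ on $12$ and $Y$ on $34$. We prove more than (a):

$$|\Lambda|\lesssim\varepsilon^2\sqrt\gamma\qquad\text{if }f_1\text{ vanishes off a set }B\text{ of size }\gamma n.\tag{8}$$

We check (7) with $\eta=\varepsilon\sqrt\gamma$. For the gradient in $X$, the operator norm of $Y$ gives $u_3^2,u_4^2\lesssim\gamma\varepsilon^2$. Also $u_{34}^2\le\gamma\|Y\|^2\le\gamma\varepsilon^2m$.

For the gradient in $Y$, draw $x_1$ from $B$. With suprema over $|g|\le1$,

$$u_1^2\le\gamma\sup\|Xg\|^2\lesssim\gamma\varepsilon^2,\qquad u_2^2\le\sup\|X^{\top}(g\mathbf 1_B)\|^2\lesssim\gamma\varepsilon^2,\qquad u_{12}^2\le\gamma\varepsilon^2m.$$

This proves (8), and hence (a).

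Now let $h(x_1)$ be the same product averaged over $x_2,x_3,x_4$ only. Apply (8) with an extra sign weight on the $j$ largest values of $|h|$. The $j$th largest value is then $\lesssim\varepsilon^2\sqrt{n/j}$, so

$$E\,h(x_1)^2\lesssim\varepsilon^4.\tag{9}$$

The same holds with any of the four vertices in place of $1$.

*Step 5: three disjoint edges.* Put the variables $X,Y,Z$ on $12,34,56$, and take $\eta=\varepsilon^2$. By symmetry it suffices to consider the gradient in $X$.

For $|J|=1$, fix $x_1,x_2$ and apply (9) to get $u_J\lesssim\varepsilon^2$. For $|J|\in\{2,3\}$ we may assume $J\subset\{3,4,5\}$. Then $u_J\le u_{345}\le\|Y\|\|Z\|_{op}\lesssim\varepsilon^2\sqrt m$. Finally $u_{3456}\le\|Y\|\|Z\|\le\varepsilon^2m$. So (7) holds, and (b) follows.

*Step 6: the 5-cycle.* Put the variables on $12,23,34,45,51$, and take $\eta=\varepsilon^{3/2}$. By symmetry it suffices to consider the gradient at $12$.

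For $|J|=1$, the square $u_J^2$ is itself a form of the type $\Lambda$, in which the two averaged vertices are duplicated. It has three disjoint regular edges:

- for $J=\{3\}$, the edges $45$, $34'$, $5'1$;
- for $J=\{4\}$, the edges $23$, $3'4$, $51$;
- for $J=\{5\}$, the edges $34$, $23'$, $4'5$.

By (b), $u_J^2\lesssim\varepsilon^3$.

For $|J|=2$, only one vertex $j$ is averaged. Choose a cycle edge $jl$ and a cycle edge $e'\ne12$ disjoint from it. For $j=3,4,5$ take $(l,e')=(2,45),(3,51),(1,34)$ respectively. Use the operator norm on $jl$ and the norm $\|\cdot\|$ on $e'$. This gives $u_J\lesssim\varepsilon^2\sqrt m$.

For $|J|=3$, the edges $23$ and $45$ give $u_J\le\varepsilon^2m$. We may assume $\varepsilon\le1$, so (7) holds, and (c) follows. ∎

## 4 Error of Estimation on Motif Counts of a Sampled Graph

**Theorem 4.1.** *Let $\Gamma$ be any graph on $[n]$. Observe each of its edges independently with probability $\rho_n$, where $d=n\rho_n=n^{\alpha+o(1)}$ and $\alpha>0$. Let $T_n^*$ minimize the worst-case mean squared error for $t(H,\Gamma)$, and call this minimum $r_n^2$.*

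*(a) For every $H$, $r_n\lesssim d^{-1}$.*

*(b) If $H$ is $K_4$-free and $\alpha\ge1/3$, then $r_n\lesssim d^{-5/4}+(n/d^5)^{1/2}+(nd)^{-1/2}$.*

*(c) If $H$ is diamond-free and $\alpha\ge1/3$, then $r_n\lesssim d^{-3/2}+(nd)^{-1/2}$.*

The estimator $T_n^*$ solves a finite convex program, and by convexity we take it invariant under relabelling. The classes $\mathcal T_m$ serve only to bound the value of this program.

**Proof 4.1.**

We construct a randomized estimator with the stated error. Truncating it to $[0,1]$ and averaging out the randomization can only improve it. After truncation, events of probability $O(n^{-10})$ are harmless. The construction uses pilot fits followed by unbiased corrections, as in Robins et al. (2008).

*Step 1: splitting.* Define $p\ge\rho_n/8$ by $1-(1-p)^8=\rho_n$. Assign each observed edge to a random subset of eight copies, drawn by independent Bernoulli$(p)$ choices conditioned on being nonempty. The copies are then independent $p$-samples of $\Gamma$.

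Use one copy above the diagonal and one below, and divide by $p$. This gives four independent matrices $Y_1,\dots,Y_4$, each with independent entries and mean $\Gamma$.

For a fixed matrix $V$, Bernstein's inequality gives, with probability at least $1-e^{-4nm}$,

$$|\langle Y_j-\Gamma,V\rangle|\le C\big(\sqrt{m/d}\,\|V\|+(m/d)\|V\|_\infty\big).\tag{10}$$

Let $V^\flat$ be $V$ clipped at $\tau=\|V\|\sqrt{d/m}$. Then $\|V-V^\flat\|_1\le\|V\|^2/\tau$. So with the same probability,

$$|\langle Y_j,V^\flat\rangle-\langle\Gamma,V\rangle|\le C\sqrt{m/d}\,\|V\|.\tag{11}$$

Both bounds survive a union over all $m\ge1$ with $4^{nm}$ matrices for each $m$.

*Step 2: the first pilot.* Choose a graph $W$ that satisfies (11) in place of $\Gamma$, for $j=1$, all $m$ and all $V\in\mathcal T_m$. The graph $\Gamma$ itself qualifies. So $\Delta=\Gamma-W$ is regular with $\varepsilon=2C/\sqrt d$. From now on we condition on $Y_1$.

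*Step 3: a pilot for two-step paths.* We find a graph $\Gamma'$ such that, with $\Delta'=\Gamma'-W$, the functions

$$\psi(a,b,y)=\Delta(a,y)\Delta(b,y)-\Delta'(a,y)\Delta'(b,y),\qquad D_f(a,b)=E_y\psi(a,b,y)f(y)$$

satisfy

$$\|D_f\|_4\lesssim\varepsilon\qquad\text{for all }f:[n]\to[-1,1].\tag{12}$$

By convexity it suffices to treat sign vectors $f$. We identify $f$ with multiplication by $f$.

Put $N=Y_2-\Gamma$ and $B=Y_2-W=\Delta+N$. We use the matrix Bernstein and Chernoff inequalities (Tropp, 2012) in the following forms, each valid with probability $1-n^{-20}$.

- A matrix of independent centred entries, with absolute values and variances at most $1/p$, has normalized operator norm $O\big(\sqrt{\log n/(np)}+\log n/(np)\big)$.
- A sum of independent positive semidefinite operators on $\mathbb R^n$, each of norm at most $1$, has norm $O(\log n+\text{norm of its mean})$.

The first gives $\|B\|_{op}\lesssim\varepsilon$. For each $a$, apply the second to the sum of $\Delta(\cdot,y)\otimes\Delta(\cdot,y)$ over the $y$ with $Y_2(a,y)\ne0$. The mean has norm at most $np\|\Delta\|_{op}^2\lesssim1$. Hence, for all $U$ simultaneously,

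$$E_{a,y}Y_2(a,y)\,(U\Delta)(a,y)^2\lesssim\varepsilon^2\|U\|^2.\tag{13}$$

For $U\in\mathcal T_m$ write

$$\langle\Delta f\Delta,U\rangle=\langle\Delta,fB^\top U\rangle-\langle N,U\Delta f\rangle .$$

The matrix $fB^\top U$ is known and has norm $\lesssim\varepsilon\|U\|$. So (11), with $j=3$, estimates the first term with error $\lesssim\varepsilon^2\sqrt m\|U\|$.

For the second term, clip $U\Delta f$ at $\|U\|/\sqrt m$. Its norm is $\lesssim\varepsilon\|U\|$, so by (10) the clipped part contributes $\lesssim\varepsilon^2\sqrt m\|U\|$. By (13), so does the remainder.

We thus have estimates of all the numbers $\langle\Delta f\Delta,U\rangle$, each within $(\log n)^C\varepsilon^2\sqrt m\|U\|$. Choose any graph $\Gamma'$ for which the numbers $\langle\Delta'f\Delta',U\rangle$ agree with the estimates to this accuracy. Again $\Gamma$ qualifies, and

$$|\langle D_f,U\rangle|\lesssim\varepsilon^2\sqrt m\|U\|\qquad(U\in\mathcal T_m).\tag{14}$$

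Fix a dyadic $s\in[\varepsilon,2]$. By Hoeffding's inequality, the average over some $m=Cs^{-2}\log n$ values of $y$ is a matrix $\hat D$ within $s/4$ of $D_f$ in every entry. The test $U=\mathrm{sign}(\hat D)\mathbf 1\{|\hat D|\ge3s/4\}$ lies in $\mathcal T_{Cm}$.

Put $\pi=\|U\|^2$. Then (14) gives $s\pi/2\lesssim\varepsilon^2\sqrt\pi/s$, that is, $\pi\lesssim\varepsilon^4/s^4$. The support of $U$ contains every entry with $|D_f|\ge s$. Summing over $s$ proves (12).

*Step 4: unbiased corrections.* Substitute $\Gamma=W+\Delta$ to get $t(H,\Gamma)=\sum_{F\subset E(H)}t_F$. The term $t_F$ has $\Delta$ on the edges of $F$ and $W$ on the other edges. When we bound a term we may average over all maps instead of injective ones, at a cost of $O(1/n)$.

To *count* a term, replace each unknown factor $\Delta$ by $Y_4-W$. Given the pilots, this is unbiased. Expand the result in orthogonal monomials of $Y_4-\Gamma$. Its variance is at most

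$$C\sum_{F'}n^{e(F')-v(F')}d^{-e(F')},\tag{15}$$

where $F'$ ranges over the nonempty sets of replaced edges and $v(F')$ counts their endpoints. Each summand is a product over the components of $F'$. The components that will occur contribute at most the following.

| Component | Factor |
|---|---|
| tree | $1/(nd)$ |
| $e=v$ | $d^{-3}$ |
| $e=v+1$, not the diamond | $n/d^6$ |
| diamond | $n/d^5$ |
| $K_{2,4}$, possibly with pendant edges | $n^2/d^8$ |

For $\alpha\ge1/3$, all these factors are $o(1)$. Moreover $n/d^6\lesssim d^{-3}$ and $n^2/d^8\lesssim n/d^5$.

For (a), drop every $t_F$ in which $F$ has two disjoint edges. By Theorem 3.1(a) the error is $\lesssim\varepsilon^2$. The other nonempty $F$ are stars and triangles, and we count them. This proves (a).

For (b) and (c), drop every $t_F$ in which $F$ has three disjoint edges. By Theorem 3.1(b) the error is $\lesssim\varepsilon^3$. By the Tutte–Berge formula, each remaining $F$ is of one of these kinds:

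1. Two vertices cover all its edges.
2. It has at most four vertices, apart from pendant edges at one of them.
3. It is a disjoint union of two graphs on at most three vertices each.
4. It has five vertices.

Since $H$ is $K_4$-free, every connected subgraph has $e\le v+1$ in kinds 2 and 3. The same holds in kind 4 when $F$ has at most six edges. We count these terms.

Suppose $F$ has five vertices and at least seven edges. Its complement has at most three edges, and no single vertex covers them. If the complement is a triangle, then $F$ is of kind 1. Otherwise the complement lies in a 5-cycle, so $F$ contains a 5-cycle with at least two chords. Such an $F$ contains a diamond, and so arises only in (b). We drop it, with error $\lesssim\varepsilon^{5/2}$ by Theorem 3.1(c).

*Step 5: two covering vertices.* Let the vertices $1,2$ cover $F$. For each common $F$-neighbour $j$ of them, write

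$$\Delta(x_1,x_j)\Delta(x_2,x_j)=\Delta'(x_1,x_j)\Delta'(x_2,x_j)+\psi(x_1,x_2,x_j).$$

Expand the product. In a resulting term, let $I$ be the set of vertices that carry $\psi$.

Suppose three vertices of $I$ are pairwise nonadjacent in $H$. Fix all coordinates except these three and $x_1,x_2$. The average is at most $E_{a,b}|D_{f_1}D_{f_2}D_{f_3}|$, with the product taken entrywise, for some $|f_j|\le1$. By (12) it is $\lesssim\varepsilon^3$.

Suppose five vertices of $I$ induce a 5-cycle in $H$. Fix all coordinates except these five, with $(x_1,x_2)=(a,b)$. Up to a factor in $[-1,1]$, the average is $\mathrm{tr}\prod_{j=1}^5(M_jW)$, where $M_j$ is multiplication by $\psi(a,b,\cdot)f_j$.

Let $P=(W^2)^{1/4}$ be the operator root. Hölder's inequality for Schatten norms bounds the trace by $\prod_j\|PM_jP\|_{S_5}\le\prod_j\|PM_jP\|_{S_4}$. Since $\|M_j\|_{op}\le2$,

$$\|PM_jP\|_{S_4}^4\le4\|P^2M_jP^2\|^2=4\|WM_jW\|^2=4E_{y,y'}D_{f_jW(y,\cdot)W(y',\cdot)}(a,b)^2 .$$

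By (12), $E_{a,b}\|PM_jP\|_{S_4}^8\lesssim\varepsilon^4$. Hölder's inequality in $(a,b)$ then shows that the term is $\lesssim\varepsilon^{5/2}$.

We drop the terms of these two types and count the others. The replaced edges form $K_{2,|I|}$, possibly with pendant edges at $1$ and $2$ and the edge $12$.

- If $H$ is diamond-free, then $I$ is independent in $H$. The 5-cycle case does not arise, and $|I|\le2$ in each counted term. Every connected subgraph of the replaced edges has $e\le v$.
- If $H$ is $K_4$-free and $12\in E(H)$, then again $I$ is independent and $|I|\le2$. Every connected subgraph has $e\le v+1$.
- If $H$ is $K_4$-free and $12\notin E(H)$, then $H[I]$ is triangle-free. Any five of its vertices induce a 5-cycle or a bipartite graph, and the latter has an independent triple. So $|I|\le4$ in each counted term.

Adding the dropped terms and the standard deviations from (15) proves (b) and (c). ∎

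## 5 Consistency of Jackknife Estimate on Motif Densities

**Theorem 5.1.** *In the setting of Theorem 1.1, assume one of the following: $H$ is diamond-free and $\alpha>1/3$; $H$ is $K_4$-free and $\alpha>2/5$; or $\alpha>1/2$.*

*Let $h=\lceil n/2\rceil$, and let $T_h^*$ be the estimator of Theorem 4.1 for $h$ nodes and sampling probability $\rho_n$. Let $Z_n$ be its average over the induced $h$-node subgraphs of $G_n$. Let $Z_i$ be the same average with node $i$ left out, and $\bar Z$ the mean of the $Z_i$. Put*

$$g(x)=\frac1v\sum_{u=1}^vE\Big[\prod_{jl\in E(H)}w(\xi_j,\xi_l)\,\Big|\,\xi_u=x\Big],\qquad\sigma^2=v^2\,\mathrm{Var}\,g(\xi_1).$$

*Then, for every $w$,*

$$\sqrt n\,\big(Z_n-t(H,w)\big)\Rightarrow N(0,\sigma^2),\qquad n\sum_{i=1}^n(Z_i-\bar Z)^2\xrightarrow{P}\sigma^2.\tag{16}$$

*If $\sigma>0$, the normal interval with the jackknife standard error has asymptotically exact coverage.*

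**Proof 5.1.**

Take $\Gamma$ as in Proof 1.1. For an $h$-subset $S$ put $r_S=T_h^*(G_n[S])-t(H,\Gamma[S])$. Theorem 4.1 gives $Er_S^2=o(1/n)$. Let $\bar r$ be the average of all the $r_S$, and $\bar r_i$ the average over $S\not\ni i$. Then

$$\bar Z=Z_n=t(H,\Gamma)+\bar r,\qquad Z_i=t(H,\Gamma-i)+\bar r_i .$$

Condition on $(\Gamma,G_n)$, draw $S$ uniformly, and put $\pi=(n-h)/n$. The indicators $\mathbf 1\{i\notin S\}$ have a covariance matrix of norm $\pi(1-\pi)n/(n-1)$. Their covariances with $r_S$ are $\pi(\bar r_i-\bar r)$. By Cauchy–Schwarz,

$$\sum_i(\bar r_i-\bar r)^2\le\frac{1-\pi}{\pi}\cdot\frac n{n-1}\binom nh^{-1}\sum_Sr_S^2=o_P(1/n).$$

Also $\bar r=o_P(n^{-1/2})$. So it suffices to prove (16) for the dense count $t(H,\Gamma)$, where the argument of Arvesen (1969) applies.

Hájek's projection gives

$$t(H,\Gamma)-t(H,w)=\frac vn\sum_i\big(g(\xi_i)-t(H,w)\big)+O_P(1/n),$$

which is the first limit.

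Let $\tau_i$ be the fraction of successful injective maps among those whose image contains $i$. Two maps whose images meet only in $i$ give independent indicators given $\xi_i$. Hence $E(\tau_i-g(\xi_i))^2=O(1/n)$. Finally,

$$t(H,\Gamma-i)-t(H,\Gamma)=-\frac v{n-v}\big(\tau_i-t(H,\Gamma)\big),$$

and the law of large numbers gives the second limit. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Arvesen, J. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* 40.

Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.

Chatterjee, S., Chatterjee, A., Chakraborty, A. and Bhattacharya, B. (2025). Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. Lond. Math. Soc.* 42.

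Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. *Probab. Theory Related Fields* 174.

Lin, Q. Jackknife estimate of large networks (Proof-2: k-cycle and k-star). Note.

Lin, Q., Lunde, R. and Sarkar, P. (2020). On the theoretical properties of the network jackknife. *ICML*; arXiv:2004.08935.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

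Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
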